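\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lopt}{\Lambda_{\mathrm{opt}}}

\begin{document}
\title{Noise-Driven Divergence of Multipliers in Asynchronous Dual Decomposition: An Exact Stepsize Threshold for Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study asynchronous dual decomposition without assuming that the dual function is radially unbounded, a property that fails for consensus on every network with a cycle. The costs are strongly convex, a dual solution exists, and the errors have zero mean and bounded variance. Each link is updated within a fixed number of iterations with probability bounded away from zero. The local stepsizes are non-increasing and comparable to a non-increasing, square summable, non-summable sequence $a_k$ with $a_k/a_{2k}$ bounded. In this setting, boundedness of the multipliers is guaranteed if and only if $\sum_k a_k^{3/2}<\infty$. For $a_k=(k+1)^{-q}$ this means $q>2/3$. If the sum diverges, every connected network with a cycle has a consensus problem and a deterministic schedule for which one noisy link drives the multipliers to infinity almost surely, at the rate $\sum_{j<k}a_j^{3/2}$. A matching upper bound holds in probability. If the sum converges, the multipliers converge almost surely to a single dual solution, with no coercivity or \L{}ojasiewicz assumption. The primal iterates converge in both regimes.
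\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{C}{onvergence} proofs for noisy dual methods are mostly of two kinds. The first follows the distance to a dual solution \cite{RS}. It gives convergence to a point, but the relative gains of the links must be fixed or vary summably \cite{CV}. The second follows the dual cost along a limiting differential equation or inclusion \cite{Borkar,PL}. It tolerates much more asynchrony, but it presupposes bounded iterates and gives convergence to a set.

Lin, Shames and Ne\v{s}i\'c \cite{LSN} take the second route for dual decomposition with local clocks. They assume that the dual function is radially unbounded and that the multipliers are bounded, and they leave further conditions for boundedness to future work \cite[Remark 11]{LSN}. They also ask how the number of links affects convergence. The two questions are related, since a link that closes a cycle makes the dual function of a consensus problem constant along a line. We determine, for strongly convex costs and monotone stepsizes, when both assumptions can be removed.

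\paragraph{The Main Contributions}
Let $a_k$ be the reference stepsize and $S_k:=\sum_{j<k}a_j^{3/2}$. The following statements hold under Assumptions~\ref{aP}--\ref{aN} below.

First, we construct a lower bound (Theorem~\ref{lower}). Suppose $S_\infty=\infty$. On any connected graph with a cycle, the multipliers of a nearly quadratic consensus problem can grow like $S_k$ almost surely. Only one link is noisy and only that link is ever idle. Its schedule is fixed in advance, has bounded gaps, and skips an arbitrarily small fraction of the iterations.

Second, we prove that this is the worst case (Theorem~\ref{upper}). The multipliers are always $O(S_k)$ in probability. If $S_\infty<\infty$, they converge almost surely to one dual solution.

Lastly, we show that radial unboundedness does not move the threshold for convergence to a point (Proposition~\ref{compact}). If $S_\infty=\infty$, the convergence to a set asserted in \cite[Theorem 1]{LSN} cannot be improved to convergence to a point, even for strongly convex costs on a tree.

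These failures concern the multipliers only. The dual values and the primal iterates converge in both regimes.

\paragraph{Comparison to the Literature}
With i.i.d.\ updates and a global stepsize, square summability suffices for convergence to a point \cite[Proposition 5]{LSN}. Asynchronous dual ascent for strongly convex costs is analysed in \cite{BAG}, without errors and with a coercive dual cost. In \cite{EHM}, an additional link slows delayed gossip, which is a form of Braess's paradox. In our example the link destroys boundedness.

The closest upper bounds are the single limit point theorems for stochastic gradient methods \cite{Tadic,DK,QMM}, where $q>2/3$ appears as a sufficient condition in the last two. We borrow their grouping of iterations into time windows. They require a \L{}ojasiewicz inequality, which smooth convex functions need not satisfy \cite{BP}. We replace it by a geometric inequality. Its proof uses support functions of the remaining trajectory, as in the theory of self-contracted curves \cite{MP,DDD}, and a sum resembling the extended cost of online algorithms \cite{KP}.

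The mechanism of the lower bound is known in physics as a Brownian ratchet or stochastic pump \cite{Reimann,RHJ}. Noise also moves ordinary stochastic gradient descent along a manifold of minimizers \cite{LWA}. That drift is of order $a_k^2$ per iteration and would be summable here. The drift caused by asynchrony is of order $a_k^{3/2}$.

\section{NOTATION AND BASIC DEFINITIONS}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathrm{dist}$ for the distance to a set, and $\mathrm{co}$ for the convex hull. The subscript $(i)$ selects a block of a vector, and a plain subscript denotes time. The all-ones vector is $\mathbf 1$. For a random vector $X$, let $\|X\|:=(\E|X|^2)^{1/2}$. Random variables $X_k$ are \emph{bounded in probability} if $\sup_k\mathbb P(|X_k|>R)\to0$ as $R\to\infty$.

\section{PROBLEM FORMULATION}
Let $\mathcal G$ be an undirected graph on the agents $1,\ldots,N$. Its links $(i,j)\in\mathcal E$ are listed once, with $i<j$. As in \cite{LSN}, the agents solve
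\begin{align}
\min_{x_{(i)}\in\mathcal X_i}\quad &F(x):=\sum_{i=1}^NF_i(x_{(i)})\label{PP}\\
\text{s.t.}\quad &E_{ij}x_{(i)}-E_{ji}x_{(j)}=0,\quad (i,j)\in\mathcal E,\notag
\end{align}
where the $E_{ij}$ are selection matrices. Write the constraints as $\mathbf Ex=0$. The multiplier $\lambda\in\R^n$ has one block $\lambda_{(\ell)}$ per link $\ell$, and the dual function is
\[
Q(\lambda):=\min_{x_{(i)}\in\mathcal X_i}\{F(x)+\langle\lambda,\mathbf Ex\rangle\}.
\]
Its set of maximizers is $\Lopt$ and its maximum is $Q^*$.

\begin{assumption}\label{aP}
Each $\mathcal X_i$ is non-empty, closed and convex, each $F_i$ is real-valued and $\mu$-strongly convex with $\mu>0$, and $\Lopt\neq\emptyset$. \hfill$\blacksquare$
\end{assumption}

The minimizer $x_\lambda$ defining $Q(\lambda)$ is then unique, and $\nabla Q(\lambda)=\mathbf Ex_\lambda$ is $L$-Lipschitz for some $L>0$. For $\lambda^*\in\Lopt$, the point $x^*:=x_{\lambda^*}$ is feasible and hence solves \eqref{PP}. Strong convexity of the Lagrangian gives
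\begin{equation}\label{primal}
\tfrac\mu2|x_\lambda-x^*|^2\leq Q^*-Q(\lambda).
\end{equation}

\begin{remark}
In the \emph{scalar consensus problem}, $\mathcal X_i=\R$ and $\mathbf E=B^T$. Here $B$ is the incidence matrix, whose column $(i,j)$ has $1$ in row $i$ and $-1$ in row $j$. Thus $Q$ depends only on $y:=-B\lambda\in\mathbf 1^\perp$. Every cycle gives a non-zero vector in $\ker B$, so the radial unboundedness required in \cite[Assumption 1]{LSN} fails whenever $\mathcal G$ has a cycle. \hfill$\blacksquare$
\end{remark}

\section{The Asynchronous Algorithm and Its Stepsize Threshold}\label{main}
We consider Algorithm~1 of \cite{LSN}. Let $v_{(\ell),k+1}$ be $1$ if link $\ell$ is updated at iteration $k$, and $0$ otherwise. The local clock $\gamma_{(\ell),k}:=\sum_{j=1}^kv_{(\ell),j}$ selects the current stepsize $\alpha_{(\ell),k}:=a_{(\ell),\gamma_{(\ell),k}}$ from a deterministic sequence owned by the link. Starting from a deterministic $\lambda_0$,
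\begin{equation}\label{alg}
\lambda_{k+1}=\lambda_k+H_k\big(\nabla Q(\lambda_k)+e_{k+1}\big),
\end{equation}
where $H_k$ is block diagonal with blocks $\alpha_{(\ell),k}v_{(\ell),k+1}I$ and $e_{k+1}$ is an error. Let $\mathcal F_k:=\sigma(v_j,e_j:j\leq k)$.

\begin{assumption}\label{aU}
There are an integer $P\geq1$ and $p\in(0,1]$ such that $\mathbb P(\gamma_{(\ell),k+P}>\gamma_{(\ell),k}\,|\,\mathcal F_k)\geq p$ for all $\ell$ and $k$. \hfill$\blacksquare$
\end{assumption}

\begin{assumption}\label{aS}
There are $\kappa\geq1$ and a positive non-increasing sequence $a_k$ with $\sum_ka_k=\infty$, $\sum_ka_k^2<\infty$ and $a_{\lfloor k/2\rfloor}\leq\kappa a_k$. Each sequence $a_{(\ell),k}$ is non-increasing and satisfies $a_k/\kappa\leq a_{(\ell),k}\leq\kappa a_k$. \hfill$\blacksquare$
\end{assumption}

\begin{assumption}\label{aN}
There is $K\geq0$ such that $\E[e_{k+1}|\mathcal F_k,v_{k+1}]=0$ and $\E[|e_{k+1}|^2|\mathcal F_k]\leq K$ for all $k$. \hfill$\blacksquare$
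\end{assumption}

\begin{remark}
Assumption~\ref{aU} is stronger than the frequency condition in \cite[Assumption 2]{LSN}. It covers round robin, persistently exciting and i.i.d.\ updates, as well as the history-dependent rule simulated there. Assumption~\ref{aS} is the monotone form of \cite[Assumption 3]{LSN}. It allows $a_{(\ell),k}=c_\ell(k+1)^{-q}$ with $1/2<q\leq1$, in which case $S_\infty<\infty$ exactly when $q>2/3$. \hfill$\blacksquare$
\end{remark}

Our example is the scalar consensus problem with costs
\begin{equation}\label{costs}
F_1(x)=\frac{x^2}{2(1+\delta\,\mathrm{sgn}\,x)},\qquad F_i(x)=\frac{x^2}2\quad(i\geq2),
\end{equation}
where $0\leq\delta\leq1/2$. These are differentiable and strongly convex, and $\Lopt=\ker B$ when $\mathcal G$ is connected. With $y=-B\lambda$ and $\mathbf u:=(1,0,\ldots,0)$,
\[
x_\lambda=\psi(y):=y+\delta|y_{(1)}|\mathbf u .
\]

\begin{theorem}\label{lower}
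Let Assumption~\ref{aS} hold with $S_\infty=\infty$. Let $\mathcal G$ be connected, with the link $\ell=(1,2)$ on a cycle. Let the errors on $\ell$ be i.i.d.\ with zero mean and finite positive variance, and let all other errors vanish. There is $\delta_0>0$ such that, for the costs \eqref{costs} with any $\delta\in(0,\delta_0]$ and for any $\varepsilon\in(0,1]$, some deterministic schedule has the following properties.

(i) Every link other than $\ell$ is updated at every iteration. The link $\ell$ is updated at all multiples of some integer $P$, and misses at most $\varepsilon k$ of the first $k$ iterations.

(ii) For every $\lambda_0$, almost surely,
\[
0<\liminf_{k\to\infty}\frac{\lambda_{(\ell),k}}{S_k}\leq\limsup_{k\to\infty}\frac{|\lambda_k|}{S_k}<\infty .
\]
\hfill$\blacksquare$
\end{theorem}

We first outline the proof. While the noisy link is active, $y$ fluctuates on the scale $\sqrt{a_k}$. The asymmetry of $F_1$ converts these fluctuations into a shift of the mean of $y$, part of which is carried by the noisy link. When that link slows down, the fluctuations decay and the shift is undone through the other links. A circulation of order $\sqrt{a_k}$ remains. This can be repeated every $O(1/a_k)$ iterations.

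The schedule depends on $T\geq1$ and $P$, and consists of \emph{stages} starting at $0=k_0<k_1<\cdots$. For later use, we let each stage $m$ select, deterministically, any link $\ell_m$ that is incident to agent $1$ and lies on a cycle. Let $n_m$ be the least integer with $\sum_{k=k_m}^{k_m+n_m-1}a_k\geq T$. Stage $m$ has two phases:
\begin{itemize}
\item a \emph{full phase} of $n_m$ iterations, in which all links are updated;
\item a \emph{slow phase} of $\lfloor\varepsilon n_m\rfloor$ iterations, in which $\ell_m$ is updated only when $P$ divides $k$ and all other links are always updated.
\end{itemize}
During stage $m$, the error $e_{k+1}$ equals $w_{k+1}$ on $\ell_m$ and zero elsewhere. The $w_k$ are i.i.d.\ with zero mean and finite positive variance. Assumptions~\ref{aU} and~\ref{aN} hold, with $p=1$.

Put $y_k:=-B\lambda_k$, and take $\delta_0$ from Lemma~\ref{contr} in the Appendix. The next two propositions concern this construction under Assumption~\ref{aS}. They are proved in the Appendix.

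\begin{proposition}\label{fluct}
Let $0\leq\delta\leq\delta_0$. Then $y_k\to0$ almost surely and in mean square, and $\lambda_k-\E\lambda_k$ converges almost surely. \hfill$\blacksquare$
\end{proposition}

\begin{proposition}\label{drift}
Let $0<\delta\leq\delta_0$ and $0<\varepsilon\leq1$. There are $T$, $P$ and $c'>0$ with the following property. For every $\lambda_0$ and every selection $\{\ell_m\}$ there is $C'$ such that, for all $j\leq k$,
\begin{equation}\label{meanup}
|\E[\lambda_k-\lambda_j]|\leq C'(1+S_k-S_j).
\end{equation}
If the same link $\ell$ is selected at iterations $j,\ldots,k-1$, then also
\begin{equation}\label{meanlow}
\E[\lambda_{(\ell),k}-\lambda_{(\ell),j}]\geq c'(S_k-S_j)-C'.
\end{equation}
\hfill$\blacksquare$
\end{proposition}

\noindent\emph{Proof of Theorem~\ref{lower}:}
Take $T$ and $P$ from Proposition~\ref{drift} and select $\ell$ in every stage. Item (i) holds because each slow phase follows a full phase at least $1/\varepsilon$ times as long. Since $S_k\to\infty$, inequalities \eqref{meanup} and \eqref{meanlow} with $j=0$ give (ii) for $\E\lambda_k$. By Proposition~\ref{fluct}, $\lambda_k-\E\lambda_k$ is almost surely bounded, and (ii) follows. \hfill$\blacksquare$

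\smallskip
The second theorem shows that neither the threshold nor the growth rate in Theorem~\ref{lower} can be improved.

\begin{theorem}\label{upper}
Let Assumptions~\ref{aP}--\ref{aN} hold. Then:

(i) $Q(\lambda_k)\to Q^*$ and $x_{\lambda_k}\to x^*$ almost surely.

(ii) The ratios $\max_{j\leq k}|\lambda_j|/S_k$, $k\geq1$, are bounded in probability.

(iii) If $S_\infty<\infty$, then $\lambda_k$ converges almost surely to a point of $\Lopt$. \hfill$\blacksquare$
\end{theorem}

Let $f:=-Q$. Given $\tau>0$, divide the iterations into windows $W_m:=\{j_m,\ldots,j_{m+1}-1\}$, where $j_0=0$ and $j_{m+1}$ is the least integer with $\sum_{k\in W_m}a_k\geq\tau$. Put
\[
z_m:=\lambda_{j_m},\quad g_m:=\nabla f(z_m),\quad D_m:=\max_{j_m\leq k\leq j_{m+1}}|\lambda_k-z_m|.
\]
Each window acts as one perturbed descent step.

\begin{lemma}\label{window}
Under Assumptions~\ref{aP}--\ref{aN}, there are constants $\tau,c,C>0$ and random variables $\zeta_m\geq0$ with $\E\zeta_m^2\leq C\sum_{k\in W_m}a_k^2$ such that, almost surely for all large $m$,
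\begin{align}
f(z_{m+1})&\leq f(z_m)-c|g_m|^2+C\zeta_m^2,\label{dec}\\
D_m&\leq C(|g_m|+\zeta_m).\label{move}
\end{align}
\hfill$\blacksquare$
\end{lemma}

Inequality \eqref{dec} controls $\sum|g_m|^2$, whereas we need $\sum|g_m|$. The next deterministic estimate provides this from convexity and finite dimension alone.

\begin{proposition}\label{length}
Let $f:\R^n\to\R$ be convex and differentiable, with a minimizer $z^*$. Let $z_0,\ldots,z_M\in\R^n$, $g_m=\nabla f(z_m)$ and $\zeta_m\geq0$ satisfy \eqref{dec} and $|z_{m+1}-z_m|\leq C(|g_m|+\zeta_m)$ for $m<M$. Then, for every positive non-increasing sequence $t_m$,
\[
\sum_{m<M}(|g_m|+\zeta_m)\leq\Gamma\Big(|z_0-z^*|+\sum_{m<M}\Big(t_m+\frac{\zeta_m^2}{t_m}\Big)\Big),
\]
where $\Gamma$ depends only on $n$, $c$ and $C$. \hfill$\blacksquare$
\end{proposition}

\noindent\emph{Proof of Theorem~\ref{upper}:}
Since $\sum a_k^2<\infty$, we have $\sum\zeta_m^2<\infty$ almost surely. By \eqref{dec} and \eqref{move}, $f(z_m)$ converges and $\sum(|g_m|^2+D_m^2)<\infty$. Hence $|z_m|=O(\sqrt m)$ and $\liminf\sqrt m\,|g_m|=0$. Convexity gives $f(z_m)+Q^*\leq|g_m||z_m-\lambda^*|$, so the limit of $f(z_m)$ is $-Q^*$. For $k\in W_m$ we have $f(\lambda_k)\leq f(z_m)+|g_m|D_m+LD_m^2/2$. With \eqref{primal}, this proves (i).

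Put $t_m:=\sqrt{a_{j_m}}$ and $Y_M:=\sum_{m\leq M}(t_m+\zeta_m^2/t_m)$. Apply Proposition~\ref{length} to each sample path, starting at the first index from which \eqref{dec} and \eqref{move} always hold. This gives a constant $C_2$ and an almost surely finite $X$ with
\begin{equation}\label{total}
\sum_{m\leq M}(|g_m|+D_m)\leq X+C_2Y_M\quad\text{for all }M.
\end{equation}
Monotonicity of $a_k$ gives $\sum_{k\in W_m}a_k^2\leq(\tau+a_0)t_m^2$ and $\tau t_{m+1}\leq\sum_{k\in W_m}a_k^{3/2}$. Therefore $\E Y_M\leq C_3(1+S_{j_M})$ for a constant $C_3$. If $k\in W_M$, then $S_{j_M}\leq S_k$ and $\max_{j\leq k}|\lambda_j-\lambda_0|\leq\sum_{m\leq M}D_m$. Markov's inequality yields (ii).

If $S_\infty<\infty$, then $\sup_MY_M<\infty$ almost surely. By \eqref{total}, $\lambda_k$ is a Cauchy sequence, and by (i) its limit is in $\Lopt$. \hfill$\blacksquare$

\begin{remark}
For non-differentiable duals, no stepsizes satisfying Assumption~\ref{aS} and shared by all links guarantee boundedness. Take the links $(1,2)$ and $(1,3)$, zero costs, $\mathcal X_1=[-1,1]$ and $\mathcal X_2=\mathcal X_3=\{0\}$, so that $Q=-|\lambda_{(12)}+\lambda_{(13)}|$. Start at $0$, break ties by $x_{(1)}=1$, and update the links alternately, without errors and with $a_{(\ell),k}=a_k$. After $2k$ iterations, $\lambda_{(12)}=-\lambda_{(13)}=\sum_{j<k}a_j$. \hfill$\blacksquare$
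\end{remark}

\section{Additional Results}
\subsection{Trees and Cycles}
For consensus, the two theorems identify the effect of a redundant link.

\begin{corollary}\label{tree}
Fix a connected graph and stepsizes satisfying Assumption~\ref{aS}. Consider all scalar consensus problems on this graph with differentiable strongly convex costs, and all updates and errors satisfying Assumptions~\ref{aU} and~\ref{aN}. The following are equivalent:

(a) in every such instance, $\lambda_k$ converges almost surely;

(b) in every such instance, $\lambda_k$ is bounded almost surely;

(c) the graph is a tree, or $S_\infty<\infty$. \hfill$\blacksquare$
\end{corollary}
\begin{IEEEproof}
Clearly (a) implies (b). After relabelling the agents, Theorem~\ref{lower} shows that (b) implies (c).

Assume (c), and let $\bar x$ minimize $\sum_iF_i$. Then $\Lopt$ is the solution set of $-B\lambda=(F_i'(\bar x))_i$. It is non-empty because the right side lies in $\mathbf 1^\perp$. If $S_\infty<\infty$, apply Theorem~\ref{upper}(iii). On a tree, $B$ is injective, so the concave function $Q$ has a unique maximizer. Theorem~\ref{upper}(i) then gives (a).
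\end{IEEEproof}

\subsection{Radially Unbounded Dual Functions}
Changing the selected link reverses the circulation. This turns divergence into bounded oscillation.

\begin{proposition}\label{compact}
Fix stepsizes for three links that satisfy Assumption~\ref{aS} with $S_\infty=\infty$, and let $0<\pi<1$. There is a problem \eqref{PP} on a star with three links, with strongly convex costs, no local constraints and a radially unbounded dual function, that has the following property. For some deterministic schedule and independent bounded errors satisfying Assumptions~\ref{aU} and~\ref{aN}, the sequence $\lambda_k$ started at $0$ fails to converge with probability at least $\pi$. \hfill$\blacksquare$
\end{proposition}
\begin{IEEEproof}
First run the construction on the triangle, with $\delta=\delta_0$, $\varepsilon=1$, $\lambda_0=0$, random signs $w_k$, and $T,P$ from Proposition~\ref{drift}. Put $\xi_k:=\E\lambda_{(12),k}$. In stage $m$, select $(1,2)$ if $\xi_{k_m}\leq0$, select $(1,3)$ if $\xi_{k_m}\geq1$, and otherwise keep the previous selection. This recursive rule is deterministic.

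The sum $\lambda_{(12),k}+\lambda_{(13),k}=-y_{(1),k}$ has bounded mean. By \eqref{meanlow}, up to an additive constant, $\xi$ rises by at least $c'(S_k-S_j)$ between iterations $j$ and $k$ while $(1,2)$ is selected, and falls by at least that amount while $(1,3)$ is selected. Hence the selection changes infinitely often and $\xi_k$ does not converge.

The sequence $\xi_k$ is also bounded. It moves by a bounded amount in one stage, by \eqref{meanup}. It can rise only by a bounded amount over consecutive stages that start at values at least $1$, and fall only by a bounded amount over consecutive stages that start at values at most $0$. Since $\lambda$ is a linear function of $\lambda_{(12)}$ and $y$, Proposition~\ref{fluct} shows that $\lambda_k$ is almost surely bounded and not convergent. Choose $\rho$ with $\mathbb P(\sup_k|\lambda_k|\leq\rho)\geq\pi$.

Let $f_\triangle\geq0$ be the negative dual function of the triangle, and put $\chi(\lambda):=\frac12\sum_\ell\max\{|\lambda_{(\ell)}|-\rho,0\}^2$. Let the centre of the star be agent $1$ and hold three variables, each shared with one leaf. Give each leaf the cost $\rho|x|+x^2/2$. Give the centre the convex conjugate of $\lambda\mapsto f_\triangle(-\lambda)+\chi(\lambda)$. This function grows superlinearly and has a Lipschitz gradient, so its conjugate is real-valued and strongly convex.

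The negative dual function of the star is $f_\triangle+2\chi$, which is radially unbounded. Its gradient equals $\nabla f_\triangle$ on $[-\rho,\rho]^3$. With the same schedule and errors, the two runs therefore coincide with probability at least $\pi$.
\end{IEEEproof}

By Theorem~\ref{upper}(i), the iterates on the star are almost surely bounded. The example thus meets all hypotheses of \cite[Theorem 1]{LSN}.

\section{A Numerical Example}
The figures in this section are computed from formulas, not from a simulation. The experiment in \cite{LSN} uses $a_k=0.15(1+k)^{-0.51}$, for which $S_k\approx0.247\,k^{0.235}$ for large $k$. It compares a path on $50$ agents with a graph having $358$ edges. Consider the costs \eqref{costs} on these networks. On the path, the multipliers converge under all admissible updates and errors. On the denser graph, Theorem~\ref{lower} gives a schedule and a noisy link for which they grow like $k^{0.235}$. Replacing the exponent $0.51$ by $0.67$ restores convergence on both. The experiment in \cite{LSN} has no errors and different costs, so it is not in conflict with this.

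An idealized stage on the triangle illustrates the size of the drift. Freeze all stepsizes at $a$, start at $\lambda=0$, let each phase reach equilibrium, and switch $(1,2)$ off during the slow phase. Let $s$ be the equilibrium value of $\E|y_{(1)}|$ in the full phase. The mean of $(\lambda_{(12)},\lambda_{(13)},\lambda_{(23)})$ moves as
\[
(0,0,0)\ \to\ \tfrac{\delta s}3(1,1,0)\ \to\ \tfrac{\delta s}3(1,-1,1).
\]
The last vector is a circulation, so the algorithm never corrects it. For standard Gaussian errors and small $a$ and $\delta$, we have $s\approx\sqrt{a/(3\pi)}$.

\section{Conclusion and Future Work}
Under Assumptions~\ref{aP}--\ref{aN}, the multipliers of asynchronous dual decomposition have worst-case growth of order $\sum_{j<k}a_j^{3/2}$. Finiteness of this series is the exact stepsize condition that guarantees their boundedness, and also their convergence to a point. We have not determined the threshold for duals with H\"older continuous gradients, or the effect of non-monotone stepsizes.

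\appendix
\subsection{Background Lemmas}
In Lemma~\ref{contr} and the proofs of Propositions~\ref{fluct} and~\ref{drift}, the positive constants $c,C,c_0,C_0,c_1,C_1$ depend only on $\mathcal G$, $\kappa$ and the law of $w_1$. The values of $c$ and $C$ may change from line to line.

In the construction, $k/2\leq\gamma_{(\ell),k}\leq k$ for every link. The stepsizes $\alpha_{(\ell),k}$ are therefore deterministic, non-increasing, and in $[a_k/\kappa,\kappa^2a_k]$. By \eqref{alg},
\[
y_{k+1}=\Phi_k(y_k)-BH_ke_{k+1},\quad\Phi_k(y):=y-BH_kB^T\psi(y).
\]

\begin{lemma}\label{contr}
There are $c_0>0$ and $\delta_0\in(0,1/2]$ such that, for $\delta\leq\delta_0$ and all large $k$, the map $\Phi_k$ is $(1-c_0a_k)$-Lipschitz on $\mathbf 1^\perp$. For such $k$ in stage $m$,
\begin{equation}\label{second}
\E[|y_{k+1}|^2|\mathcal F_k]\leq(1-c_0a_k)|y_k|^2+Ca_k^2v_{(\ell_m),k+1}.
\end{equation}
\hfill$\blacksquare$
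\end{lemma}
\begin{IEEEproof}
Removing $\ell_m$ leaves $\mathcal G$ connected. Hence the eigenvalues of $BH_kB^T$ on $\mathbf 1^\perp$ lie in an interval $[2c_0a_k,C_0a_k]$. Once $C_0a_k\leq1$, the map $\Phi_k$ has Lipschitz constant at most $1-2c_0a_k+\delta C_0a_k$. Take $\delta_0:=c_0/C_0$. Inequality \eqref{second} follows from $\Phi_k(0)=0$ and the independence of $w_{k+1}$ and $\mathcal F_k$.
\end{IEEEproof}

The next inequality is used for Proposition~\ref{length}.

\begin{lemma}\label{geom}
For every $n$ and $\eta>0$ there is $G(n,\eta)<\infty$ such that all points $p_0,\ldots,p_M$ in the unit ball of $\R^n$ satisfy
\[
\sum_{m<M}\mathrm{dist}\big(p_m,\mathrm{co}\{p_j:j>m\}\big)\leq\eta V+G(n,\eta),
\]
where $V:=\sum_{m<M}|p_{m+1}-p_m|$. \hfill$\blacksquare$
\end{lemma}
\begin{IEEEproof}
Let $h_m(u):=\max_{j\geq m}\langle u,p_j\rangle$. For a non-empty compact $U\subseteq[-1,1]^n$, define
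\begin{align*}
\sigma^U_m(p)&:=\max_{u\in U}\{\langle u,p\rangle-h_m(u)\},\\
J(U)&:=\sum_{m<M}\big(\sigma^U_{m+1}(p_m)-\sigma^U_m(p_m)\big).
\end{align*}
All terms of $J(U)$ are non-negative, and $\sigma_m^{U\cup U'}=\max\{\sigma_m^U,\sigma_m^{U'}\}$. Hence $J(U\cup U')\leq J(U)+J(U')$. If $U$ is the whole cube, then $\sigma_m^U(p_m)=0$ and $\sigma^U_{m+1}(p_m)$ is at least the $m$th distance in the statement. It suffices to bound $J$ for the cube.

A \emph{$d$-slice} is a subset of the cube obtained by fixing $n-d$ coordinates. We prove by induction on $d$ that, for each $\eta>0$, every $d$-slice satisfies $J(U)\leq\eta V+G_d(n,\eta)$. For $d=0$ we have $J(\{u\})=h_0(u)-h_M(u)\leq2\sqrt n$.

For $d\geq1$, choose an integer $s\geq4\sqrt n/\eta$ and cut the $d$-slice $U$ into cubical cells of side $2/s$. Their diameter is at most $\eta/2$. The union $U'$ of their relative boundaries consists of $d(s+1)$ slices of dimension $d-1$.

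Fix $m$ and $p$. Let $u$ and $u'$ maximize the concave function $\langle\cdot,p\rangle-h_m$ on $U$ and on $U'$, respectively. The segment $[u,u']$ meets the relative boundary of a cell containing $u$ at some $u''$. By concavity, $u''$ is also a maximizer on $U'$. Thus at every $p$, the convex functions $\sigma_m^U$ and $\sigma_m^{U'}$ have subgradients $u$ and $u''$ with $|u-u''|\leq\eta/2$. Integrating along lines shows that $\Delta_m:=\sigma_m^U-\sigma_m^{U'}$ is $\eta/2$-Lipschitz.

Since $\Delta_0(p_0)\geq0$ and $\Delta_M(p_M)=0$, rearranging the sums gives
\[
J(U)-J(U')\leq\sum_{m<M}\big(\Delta_{m+1}(p_m)-\Delta_{m+1}(p_{m+1})\big)\leq\tfrac\eta2V.
\]
Apply the induction hypothesis with $\eta/(2d(s+1))$ to each slice of $U'$, and use subadditivity.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{fluct}}
Inequality \eqref{second}, with $\sum a_k=\infty$ and $a_k\to0$, gives $\|y_k\|\to0$. It also shows that $|y_k|^2+C\sum_{j\geq k}a_j^2$ is eventually a non-negative supermartingale. Hence $y_k\to0$ almost surely.

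For large $k$ and $j\geq k$, let $\phi_{k,j}(y)$ be the mean of $\psi(y_j)$ when the recursion starts from $y_k=y$. Drive two copies with the same errors. By Lemma~\ref{contr}, $\phi_{k,j}$ has Lipschitz constant at most $2\prod_{i=k}^{j-1}(1-c_0a_i)$. Since $\sum_{j\geq k}a_j\prod_{i=k}^{j-1}(1-c_0a_i)\leq1/c_0$, the series
\[
R_k(y):=\sum_{j\geq k}H_jB^T\big(\phi_{k,j}(y)-\E\phi_{k,j}(y_k)\big)
\]
converges and is $C$-Lipschitz. Moreover $|R_k(y_k)|\leq C(|y_k|+\E|y_k|)\to0$ almost surely.

By the Markov property, the increments of $\lambda_k-\E\lambda_k+R_k(y_k)$ are
\[
H_ke_{k+1}+R_{k+1}(y_{k+1})-\E[R_{k+1}(y_{k+1})|\mathcal F_k].
\]
These are martingale differences. Their second moments are at most $Ca_k^2$, because $y_{k+1}-\E[y_{k+1}|\mathcal F_k]=-BH_ke_{k+1}$. The martingale therefore converges almost surely, and so does $\lambda_k-\E\lambda_k$.

\subsection{Proof of Proposition~\ref{drift}}
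Put $b_m:=a_{k_m}$ and $\nu_m:=\|y_{k_m}\|$. Let $\vartheta\in(0,1/2]$, to be fixed in Step~5. Depending on $\vartheta$ and $\varepsilon$, we choose $T$ large, then $P$ large and $\eta\in(0,1/2]$ small. We then consider only large $m$. In particular $b_m\leq1\leq T$, so the $a_k$ sum to a value in $[T,2T]$ over the full phase, and to at most $4T$ over the stage.

\emph{Step 1: Bounds for every stage.} Iterating \eqref{second} gives, for $k_m\leq k\leq k_{m+1}$,
\begin{equation}\label{ybound}
\|y_k\|\leq\nu_m\prod_{j=k_m}^{k-1}\Big(1-\frac{c_0a_j}2\Big)+C\sqrt{b_m}.
\end{equation}
Also $|\E[\lambda_{k+1}-\lambda_k]|\leq Ca_k\|y_k\|$. For large $T$ we obtain
\begin{align}
\nu_{m+1}&\leq\nu_m/2+C\sqrt{b_m},\label{crude1}\\
\sum_{k=k_m}^{k_{m+1}-1}|\E[\lambda_{k+1}-\lambda_k]|&\leq C\nu_m+CT\sqrt{b_m}.\label{crude2}
\end{align}

Call stage $m$ \emph{regular} if $a_k$ and all $\alpha_{(\ell),k}$ retain at $k_{m+1}$ at least $1-\eta$ times their values at $k_m$. The product $a_k\prod_\ell\alpha_{(\ell),k}$ is non-increasing and comparable to $a_k^{n+1}$. Each irregular stage multiplies it by at most $1-\eta$. Hence $b_m$ decays geometrically along the irregular stages, and
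\begin{equation}\label{irreg}
\sum_{m\text{ irregular}}\sqrt{b_m}<\infty.
\end{equation}
In Steps 2--4, the stage is regular, $b:=b_m$ and $\ell:=\ell_m$. Thus $b/2\leq a_k\leq b$ throughout the stage, and $T\leq n_mb\leq4T$.

\emph{Step 2: The slow phase.} Over this phase the $a_k$ sum to at least $\varepsilon T/4$, and $\ell$ is updated at most $n_m/P+1$ times. By \eqref{second} and \eqref{ybound},
\[
\nu_{m+1}^2\leq e^{-c_0\varepsilon T/4}(\nu_m+C\sqrt b)^2+Cb(T/P+b).
\]
Our choice of parameters therefore ensures
\begin{equation}\label{fine1}
\nu_{m+1}\leq\nu_m/2+\vartheta\sqrt b.
\end{equation}
During this phase, $\E\lambda_{(\ell),k}$ changes by at most $C(T/P+b)(\nu_m+\sqrt b)$.

\emph{Step 3: The equilibrium of the full phase.} Freeze the gains at $H:=H_{k_m}$. Put $\alpha:=\alpha_{(\ell),k_m}$, and let $\beta$ be column $\ell$ of $B$, so that $\beta_{(1)}=1$. Consider on $\mathbf 1^\perp$ the chain
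\begin{equation}\label{frozen}
\tilde y_{k+1}=\tilde y_k-BHB^T\psi(\tilde y_k)-\alpha\beta w_{k+1}.
\end{equation}
By Lemma~\ref{contr}, its transition operator is a contraction in the quadratic Wasserstein distance, so it has a stationary law with finite second moment. Start it from this law at $k_m$, independently of the errors. The argument for \eqref{second} gives $\|\tilde y_k\|\leq C\sqrt b$.

Let $s:=\E|\tilde y_{(1),k}|$. The central limit theorem gives $\E|w_1+\cdots+w_r|\geq c\sqrt r$. Summing the first coordinate of \eqref{frozen} over $r$ steps yields
\[
2s\geq cb\sqrt r-Crb^{3/2}.
\]
Take $r=\lceil\tau_0/b\rceil$ with a small constant $\tau_0>0$. For large $m$, this shows that $s\geq c\sqrt b$.

Let $h\in\mathbf 1^\perp$ solve $BHB^Th=\alpha\beta$. Then $c\leq|h|\leq C$. Since $(BHB^Th)_{(i)}\leq0$ for $i\neq1$, a maximum of $h$ at an agent $i\neq1$ is shared by all neighbours of $i$. By connectedness, $h_{(1)}=\max_ih_{(i)}$. The entries of $h$ sum to zero, so $h_{(1)}\geq|h|/(2N)\geq c$.

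Stationarity gives $BHB^T\E\psi(\tilde y_k)=0$. Thus $\E\tilde y_k+\delta s\mathbf u$ is a multiple of $\mathbf 1$, and
\begin{equation}\label{shift}
-\langle h,\E\tilde y_k\rangle=\delta sh_{(1)}\geq c_1\delta\sqrt b .
\end{equation}

\emph{Step 4: The full phase.} Here $|H_k-H|\leq C\eta a_k$. The difference $d_k:=y_k-\tilde y_k$ satisfies
\begin{align*}
d_{k+1}={}&\Phi_k(y_k)-\Phi_k(\tilde y_k)+B(H-H_k)B^T\psi(\tilde y_k)\\
&+(\alpha-\alpha_{(\ell),k})\beta w_{k+1}.
\end{align*}
Lemma~\ref{contr} and convexity of the square give
\begin{align*}
\|d_{k+1}\|^2&\leq\big((1-c_0a_k)\|d_k\|+C\eta a_k\sqrt b\big)^2+C\eta^2a_k^2\\
&\leq(1-c_0a_k)\|d_k\|^2+C\eta^2a_kb.
\end{align*}
At the end $\bar k:=k_m+n_m$ of the phase, it follows that
\begin{equation}\label{couple}
\|d_{\bar k}\|\leq e^{-c_0T/2}(\nu_m+C\sqrt b)+C\eta\sqrt b.
\end{equation}
The mean of $\lambda_{(\ell),k}+\langle h,y_k\rangle$ is nearly conserved. Its increment is
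\[
\big\langle\alpha_{(\ell),k}\beta-BH_kB^Th,\ \E\psi(y_k)\big\rangle,
\]
which has modulus at most $C\eta a_k\|y_k\|$ by the choice of $h$. Sum over the full phase, and use \eqref{ybound}, \eqref{shift} and \eqref{couple}. Adding the change from Step~2, the increment $I_m:=\E[\lambda_{(\ell_m),k_{m+1}}-\lambda_{(\ell_m),k_m}]$ satisfies
\begin{align*}
I_m\geq{}&c_1\delta\sqrt b-C\nu_m\\
&-C\big(e^{-c_0T/2}+\eta T+T/P+b\big)(\nu_m+\sqrt b).
\end{align*}
The parameters can be chosen so that the coefficient of $\nu_m+\sqrt b$ is at most $\vartheta$ in modulus. Then
\begin{equation}\label{fine2}
I_m\geq(c_1\delta-\vartheta)\sqrt{b_m}-C_1\nu_m .
\end{equation}

\emph{Step 5: Summation.} Take $C_1$ at least as large as the constant in \eqref{crude2}. By \eqref{crude1}--\eqref{irreg}, inequalities \eqref{fine1} and \eqref{fine2} hold for all large $m$, up to additive errors that are summable in $m$. By \eqref{crude1}, $\nu_m$ is bounded. Summing over any range of consecutive stages gives
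\begin{align*}
\sum\nu_m&\leq2\vartheta\sum\sqrt{b_m}+O(1),\\
\sum I_m&\geq\big(c_1\delta-(1+2C_1)\vartheta\big)\sum\sqrt{b_m}-O(1),
\end{align*}
uniformly in the range. Fix $\vartheta$ so that $(1+2C_1)\vartheta\leq c_1\delta/2$. This is legitimate because $c_1$ and $C_1$ do not depend on $T$, $P$ or $\eta$. Finally,
\[
T\sqrt{b_{m+1}}\leq S_{k_{m+1}}-S_{k_m}\leq4T\sqrt{b_m}.
\]
Together with \eqref{crude2}, these estimates prove \eqref{meanup} and \eqref{meanlow} between stage boundaries, with $c'=c_1\delta/(8T)$. The finitely many omitted stages and the two incomplete stages at the ends contribute bounded amounts.

\subsection{Proof of Lemma~\ref{window}}
Fix a link $\ell$. Let $Z_j$ be the indicator that it is updated in the block of iterations $jP,\ldots,(j+1)P-1$, and put $\hat Z_j:=Z_j-\E[Z_j|\mathcal F_{jP}]$. The martingale strong law gives $\liminf\gamma_{(\ell),k}/k\geq p/P$ almost surely. Choose an integer $r$ with $2^{-r}<p/P$ and put $\bar\kappa:=\kappa^{r+1}$. By Assumption~\ref{aS}, almost surely for all large $k$,
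\[
a_k/\kappa\leq\alpha_{(\ell),k}\leq\bar\kappa a_k .
\]

Set $\theta:=p/(2\kappa P)$ and $\tau:=\theta/(48\bar\kappa^2L)$. The martingale $\sum_ja_{(j+1)P}\hat Z_j$ converges almost surely. Over the blocks contained in $W_m$, monotonicity gives $\sum_ja_{(j+1)P}\geq(\tau-2Pa_{j_m})/P$. Therefore
\[
\sum_{k\in W_m}a_kv_{(\ell),k+1}\geq\sum_ja_{(j+1)P}Z_j\geq p\tau/P-o(1).
\]
Almost surely for all large $m$, it follows that $\sum_{k\in W_m}H_k\succeq\theta\tau I$ and $\sum_{k\in W_m}|H_k|\leq2\bar\kappa\tau$.

Let $\tilde H_k$ be $H_k$ with its entries truncated at $\bar\kappa a_k$, and define
\[
\zeta_m:=\max_{k\in W_m}\Big|\sum_{j=j_m}^k\tilde H_je_{j+1}\Big|.
\]
Assumption~\ref{aN} and Doob's inequality give $\E\zeta_m^2\leq4\bar\kappa^2K\sum_{k\in W_m}a_k^2$. Eventually $\tilde H_k=H_k$, and then $D_m\leq2\bar\kappa\tau(|g_m|+LD_m)+\zeta_m$. Since $4\bar\kappa\tau L\leq1$, we get $D_m\leq4\bar\kappa\tau|g_m|+2\zeta_m$, which gives \eqref{move}. Lipschitz continuity of $\nabla f$ now yields
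\begin{align*}
&f(z_{m+1})-f(z_m)\\
&\ \leq-\theta\tau|g_m|^2+|g_m|(2\bar\kappa\tau LD_m+\zeta_m)+\tfrac L2D_m^2\\
&\ \leq-(\theta\tau-24\bar\kappa^2L\tau^2)|g_m|^2+2|g_m|\zeta_m+4L\zeta_m^2\\
&\ \leq-\tfrac{\theta\tau}4|g_m|^2+\big(4L+\tfrac4{\theta\tau}\big)\zeta_m^2 .
\end{align*}

\subsection{Proof of Proposition~\ref{length}}
Translate so that $z^*=0$, and put $Y:=\sum_{m<M}(t_m+\zeta_m^2/t_m)$. We first bound the part of the descent that later errors undo. Define
\begin{align*}
U_m&:=\max_{m\leq j\leq M}f(z_j)-f(z_m),\\
\omega_m&:=f(z_m)-\max_{m<j\leq M}f(z_j).
\end{align*}
Then $U_M=0$, $U_m=\max\{0,-\omega_m\}$, and $\omega_m=f(z_m)-f(z_{m+1})-U_{m+1}$. By \eqref{dec}, the number $E_m:=C\zeta_m^2+U_{m+1}-U_m$ is non-negative, and
\begin{equation}\label{net}
\max\{\omega_m,0\}=\omega_m+U_m\geq c|g_m|^2-E_m .
\end{equation}
Because $1/t_m$ is non-decreasing and $U_M=0$, summation by parts gives $\sum_{m<M}(U_{m+1}-U_m)/t_m\leq0$. Hence
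\begin{equation}\label{errsum}
\sum_{m<M}\big(\zeta_m+\sqrt{E_m}\big)\leq\sum_{m<M}\Big(t_m+\frac{\zeta_m^2+E_m}{2t_m}\Big)\leq(1+C)Y.
\end{equation}

Let $d_m$ be the distance from $z_m$ to $\mathcal K_m:=\mathrm{co}\{0,z_{m+1},\ldots,z_M\}$. On $\mathcal K_m$ we have $f\leq f(z_m)-\omega_m$, so convexity gives $\omega_m\leq|g_m|d_m$. With \eqref{net}, this yields $c|g_m|^2\leq|g_m|d_m+E_m$, and therefore
\begin{equation}\label{gd}
|g_m|\leq d_m/c+\sqrt{E_m/c}.
\end{equation}
Thus $|z_{m+1}-z_m|\leq Ad_m+\epsilon_m$, where $A:=C/c$ and $\epsilon_m:=C(\zeta_m+\sqrt{E_m/c})$.

It remains to bound $\sum d_m$. Define the non-decreasing scales
\[
r_m:=|z_0|+t_0+\sum_{j<M}\epsilon_j+A\sum_{j<m}d_j ,
\]
and put $p_m:=z_m/r_m$. Then $|p_m|\leq1$. For $j>m$ we have $r_mp_j\in\mathcal K_m$, so the distance from $p_m$ to $\mathrm{co}\{p_j:j>m\}$ is at least $d_m/r_m$. Moreover,
\[
|p_{m+1}-p_m|\leq\frac{|z_{m+1}-z_m|+r_{m+1}-r_m}{r_m}\leq\frac{2Ad_m+\epsilon_m}{r_m}.
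\]
Let $\Sigma:=\sum_{m<M}d_m/r_m$. Lemma~\ref{geom} with $\eta=1/(4A)$ gives
\[
\Sigma\leq\frac{2A\Sigma+1}{4A}+G\Big(n,\frac1{4A}\Big).
\]
So $\Sigma$ is bounded in terms of $n$ and $A$. Since $r_{m+1}/r_m=1+Ad_m/r_m$,
\[
A\sum_{m<M}d_m\leq r_M\leq e^{A\Sigma}r_0 .
\]
By \eqref{errsum}, $r_0$ is at most a constant times $|z_0|+Y$. Summing \eqref{gd} and using \eqref{errsum} once more completes the proof.

\end{document}
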